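# Bernays–Schönfinkel–Ramsey with Multiplicative Constraints on (0,1] is Decidable for Two Rational Thresholds and Can Be Σ¹₁-complete for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voigt and Weidenbach showed that the Bernays–Schönfinkel–Ramsey fragment stays NEXPTIME-complete when simple bounds on real variables are added. They also asserted that constraints $x\cdot y\triangleleft c$ make it undecidable even over $(0,1]$, but their encoding, with the thresholds $c=1$ and $c=2$, does not work on that interval. We determine the complexity of satisfiability over $(0,1]$ for every fixed finite set of rational thresholds, with Skolem constants admitted in simple bounds. It is either NEXPTIME-complete or $\Sigma^1_1$-complete, and an algorithm tells which. One Skolem constant suffices for $\Sigma^1_1$-hardness. Without any, the hard cases are $\Pi^0_1$-complete. Two thresholds always give a decidable fragment, and so does $\{\frac12,\frac13,\frac17\}$, whereas $\{\frac12,\frac13,\frac16\}$ is hard. For four thresholds with multiplicatively independent ratios, the frontier between the two cases, drawn in logarithmic coordinates, has the Rauzy gasket as a section.

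## 1 Introduction

The Bernays–Schönfinkel–Ramsey (BSR) fragment consists of the $\exists^*\forall^*$ sentences with equality and without non-constant function symbols. Its satisfiability problem is NEXPTIME-complete [10]. Voigt and Weidenbach [14] proved that this remains true in the presence of real variables and simple bounds $x\triangleleft d$, where $d$ is a number or a Skolem constant and $\triangleleft\in\{<,\le,=,\ne,\ge,>\}$. Voigt [13] later obtained decidability for comparisons $x\triangleleft y$, and for rational difference constraints on bounded variables.

For multiplicative constraints $x\cdot y\triangleleft c$, Section 6 of [14] encodes two-counter machines by constraints $x\cdot y=1$ and $x\cdot y=2$, and states that the variables can be confined to $(0,1]$. On that interval, however, the first constraint forces $x=y=1$ and the second has no solution. We show that no encoding with two rational *thresholds* $c$ can work there, and that the undecidability claim becomes true with three.

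For example, consider the clauses

$$
\begin{array}{l}
x>\tfrac12,\ \ x\cdot z=\tfrac12,\ \ z\cdot x'=\tfrac16\ \ \|\ \ R(x)\to R(x'),\\[2pt]
x\le\tfrac12,\ \ x\cdot z=\tfrac16,\ \ z\cdot x'=\tfrac13\ \ \|\ \ R(x)\to R(x').
\end{array}
$$

The first divides by 3 and the second multiplies by 2. Together they permute $(\frac16,1]$ without periodic points, so an orbit can serve as a counter. If $\frac16$ is replaced by $\frac17$, neither clause applies between $\frac37$ and $\frac12$. This small gap cannot be repaired by other clauses: the thresholds $\frac12,\frac13,\frac17$ yield a decidable fragment.

Write BSR($C$) for BSR over $(0,1]$ with simple bounds, comparisons between variables, and multiplicative constraints with thresholds in $C$. Its complexity is governed by the following *reduction* of $C$. Discard all thresholds outside $(0,1)$. As long as at least two remain, let $c<e$ be the two smallest, remove $c$, and insert $e^2/c$ if this number is below 1.

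**Theorem 1.** Let $C$ be a fixed finite set of rationals.

1. If the reduction of $C$ terminates, satisfiability for BSR($C$) is NEXPTIME-complete.
2. Otherwise it is $\Sigma^1_1$-complete, and $\Pi^0_1$-complete for clause sets without Skolem constants.
3. Given $C$, it is decidable which case holds.

Part 1 extends the main theorem of [14], for rational numerals, as far as any finite set of rational thresholds allows. It includes thresholds with incommensurable logarithms, for which there is no uniform grid like the one used in [13].

Part 2 rules out any sound and refutationally complete effective calculus. The $\Sigma^1_1$-hardness results of [6, 7] for arithmetic with free predicates use a $\forall\exists$ alternation. Here one Skolem constant, occurring once in a simple bound, is enough.

Section 3 analyzes the reduction and proves part 3. Sections 4 and 5 prove parts 1 and 2, and Section 6 treats four thresholds. The reduction is a form of the fully subtractive algorithm, and we discuss its history in Section 7. Longer proofs are in the appendix.

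## 2 Basic Definitions

We follow the notation of [14]. There is a base sort, here interpreted as $(0,1]$, and a free sort, interpreted as any nonempty set.

**Definition 2 (BSR($C$)).** An *atomic constraint* has one of two forms:

- $s\triangleleft t$, where $s,t$ are base-sort variables, rational numerals or base-sort Skolem constants;
- $x\cdot y\triangleleft c$, where $x,y$ are base-sort variables and $c\in C$.

A *free atom* is an equation between free-sort variables or constants, or an uninterpreted predicate symbol applied to variables and free-sort constants. A *clause* $\Lambda\,\|\,\Gamma\to\Delta$ has atomic constraints in $\Lambda$ and free atoms in $\Gamma$ and $\Delta$. It stands for the universal closure of $\bigwedge\Lambda\wedge\bigwedge\Gamma\to\bigvee\Delta$. It is *linear* if $\Gamma$ and $\Delta$ contain at most one atom each.

A finite clause set is *satisfiable* if some choice of the free domain, the predicates and the uninterpreted constants makes all its clauses true. The same problem can be posed over $\mathbb R$, as in [14], by adding simple bounds that confine variables and Skolem constants to $(0,1]$.

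We work in the coordinate $u=-\log_2x\in[0,\infty)$. A multiplicative constraint with a threshold in $(0,1)$ then has the form $u+v\triangleleft g$, with the relation reversed and $g$ in
$$G(C):=\{-\log_2c\mid c\in C\cap(0,1)\}.$$
For any other threshold, the truth of the constraint depends only on whether $u=v=0$.

**Definition 3 (Reflections and Orbits).** For $g>0$, let $\rho_g$ be the map $u\mapsto g-u$ with domain $[0,g]$. Let $G$ be a finite set of positive reals. A *word* over $G$ is a composition of partial maps $\rho_g$ with $g\in G$. The *$G$-orbit* of $u$ is the set of its images under words.

The orbits are thus the components of the graph on $[0,\infty)$ that joins $u$ and $v$ whenever $u+v\in G$.

We use the following standard facts [11, 12]. Two-counter machines simulate machines with any number of counters. Non-halting is $\Pi^0_1$-complete, and non-halting on some input is $\Sigma^0_2$-complete. For every $\Sigma^1_1$ set $X\subseteq\mathbb N$ there are uniformly decidable trees $T_i\subseteq\mathbb N^*$ such that $i\in X$ if and only if $T_i$ has an infinite branch.

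## 3 Reduction of Threshold Sets

Informally, points above the second largest element of $G$ are dead ends, because at most one reflection applies to them. After cutting them off, we can trade the largest reflection for a smaller one.

**Definition 4 (Reduction).** Let $a>b$ be the two largest elements of $G$. Put
$$G':=\begin{cases}(G\setminus\{a\})\cup\{2b-a\}&\text{if }2b-a>0,\\ G\setminus\{a\}&\text{otherwise.}\end{cases}$$
Let $G_0:=G$, and $G_{n+1}:=G_n'$ as long as $|G_n|\ge2$. We say that $G$ *terminates* if $|G_n|\le1$ for some $n$.

For $G=G(C)$ this is the reduction from the introduction. Note that $\max G'=b$ and $|G'|\le|G|$.

**Example 5.** We list the reciprocals of the thresholds. The sequence
$$\{2,3,7\},\quad\{\tfrac97,2,3\},\quad\{\tfrac97,\tfrac43,2\},\quad\{\tfrac97,\tfrac43\},\quad\dots$$
terminates, since the last two numbers descend by the constant factor $\frac{28}{27}$. In the sequence
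$$\{2,3,6\},\quad\{\tfrac32,2,3\},\quad\{\tfrac43,\tfrac32,2\},\quad\{\tfrac98,\tfrac43,\tfrac32\},\quad\dots$$
the largest number is always the product of the other two, and no number is ever lost.

**Lemma 6.**

1. For every $g\in G_n$, the map $\rho_g$ is a restriction of a word of odd length over $G$.
2. If $G$ terminates, the sizes of its orbits are bounded.
3. If $G$ does not terminate, the orbit of $0$ is infinite.

*Proof.* (1) On $[0,2b-a]$ the word $\rho_b\rho_a\rho_b$ is defined and agrees with $\rho_{2b-a}$. The claim follows by induction on $n$.

(2) If $|G|\le1$, orbits have at most two points. It therefore suffices to show that a bound $K$ for $G'$ gives the bound $2K$ for $G$.

Let $O$ be a $G$-orbit. A point $u>b$ has no neighbor other than $a-u$. So either $O$ avoids $[0,b]$ and has at most two points, or $O\cap[0,b]$ is connected and every other point of $O$ is the $\rho_a$-image of one of its points.

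Consider an edge $u+v=a$ with distinct $u,v\le b$. Then $(b-u)+(b-v)=2b-a>0$, so $u,\ b-u,\ b-v,\ v$ is a walk for $G'$. All other edges within $[0,b]$ are edges for $G'$. Thus $O\cap[0,b]$ lies in one $G'$-orbit, and $|O|\le2K$.

(3) The numbers $\max G_n$ are pairwise distinct, and by (1) they lie in the orbit of $0$. ∎

To decide termination we need a finite certificate for its failure.

**Definition 7 (Witness).** The *excess* of a nonempty set $G$ is
$$\Phi(G):=\sum_{g\in G}g-2\max G.$$
We call $G$ *independent* if the only integers $\lambda_g$ with $\sum\lambda_gg=0$ and $\sum\lambda_g=0$ are all zero. A *witness* is a nonempty independent set with nonnegative excess.

A witness has at least three elements, since smaller sets have negative excess.

**Lemma 8.** If $|G'|=|G|$, then $\Phi(G')=\Phi(G)$, and $G'$ is independent if and only if $G$ is. Moreover, a witness does not terminate.

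*Proof.* We have
$$\Phi(G)=\sum_{g\ne a}g+(2b-a)-2b,\qquad \lambda_aa+\lambda_bb=-\lambda_a(2b-a)+(\lambda_b+2\lambda_a)b.\tag{$*$}$$
The change of coefficients in the second identity is invertible over $\mathbb Z$ and preserves their sum. This proves the first claim.

If $G$ is a witness, independence gives $2b-a\notin G$. So either $|G'|=|G|$, or $2b-a\le0$. In the latter case $G'\subseteq G$, and $\Phi(G')\ge\Phi(G)$ by $(*)$. In both cases $G'$ is again a witness. ∎

**Lemma 9.** $G$ fails to terminate if and only if some $G_n$ has a subset that is a witness.

The proof is in the appendix. The witness consists of the elements that are moved infinitely often, and a descent on integer coefficients shows that they are independent.

Part 3 of Theorem 1 follows. We run the reduction until it stops or a witness appears. All thresholds that occur are rational. The sign of the excess is found by comparing products of thresholds, and independence is checked by linear algebra on their prime exponents.

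**Corollary 10.** If $C$ has at most two elements in $(0,1)$, its reduction terminates. If it has exactly three, say $c_1<c_2<c_3$, its reduction fails to terminate if and only if
$$c_2c_3\le c_1\qquad\text{and}\qquad\frac{\log(c_2/c_1)}{\log(c_3/c_1)}\notin\mathbb Q.$$

*Proof.* The sets $G_n$ never grow, so none contains a witness if $|G|\le2$. If $|G|=3$ and $G_n$ contains a witness, then $G_n$ is that witness and no element has been lost. By Lemma 8, $G$ is itself a witness, which is what the two conditions say. Now apply Lemma 9. ∎

Replacing $(0,1]$ by $(0,r]$ for a rational $r>0$ amounts to dividing the thresholds by $r^2$. By Theorem 1, the thresholds 1 and 2 therefore give a decidable fragment on every such interval.

## 4 The Time Complexity of the Terminating Case

**Theorem 11.** Fix a finite set $C$ of rationals such that $G(C)$ terminates. Satisfiability of BSR($C$) clause sets of size $n$ can be decided in nondeterministic time $n^{O(n)}$.

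*Proof sketch.* Since orbits are bounded, we can cut $[0,\infty)$ into $O(n)$ cells that the reflections map onto each other. Each open cell carries a coordinate in $(0,1)$ that the reflections preserve. Constraints then depend only on cells and on the order of these coordinates. The algorithm has three steps.

- (I) Guess the values of the Skolem constants from a set of polynomial size.
- (II) Guess predicates that depend only on cells and on the order of coordinates.
- (III) Check every clause.

Step (II) is justified by Ramsey's theorem, as in [13]. The full proof is in the appendix. ∎

NEXPTIME-hardness is inherited from the free sort [10], so part 1 of Theorem 1 follows.

## 5 Highly Undecidable Fragments

The upper bounds come from the following consequence of compactness, proved in the appendix. It also holds with quotient constraints $x\triangleleft c\cdot y$ for rational $c$.

**Lemma 12.** From a clause set $N$ with Skolem constants $\bar d$ one can compute a sequence of quantifier-free formulas $\psi_0(\bar d),\psi_1(\bar d),\dots$ of the ordered field of reals with the following property: $N$ has a model with given values of $\bar d$ if and only if these values satisfy no $\psi_j$.

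Satisfiability thus has the form $\exists\bar d\,\forall j\,\neg\psi_j(\bar d)$. It is in $\Sigma^1_1$, and in $\Pi^0_1$ if there are no Skolem constants.

For the lower bounds, the idea is to let the clauses carry out the reduction themselves and to use its stages as counter values. Fix $C$ such that $G=G(C)$ does not terminate. Discard an initial part of the sequence $(G_n)$ and renumber, so that all $G_n$ have the same size $k$. The letter $G$ still denotes the original set. Put
$$a_n:=\max G_n,\qquad\delta_n:=a_n-a_{n+1}.$$
The element inserted at step $n$ is $a_{n+1}-\delta_n$, so $0<\delta_n<a_{n+1}$. Since $\sum_n\delta_n\le a_0$, we have $\delta_n\to0$.

**Programs.** We describe linear clause sets as programs with finitely many real registers.

- A transition is a clause $\Lambda\,\|\,M(\ell,\bar r)\to M(\ell',\bar r')$, where the labels $\ell,\ell'$ are free-sort constants.
- A clause $\Lambda\,\|\to M(\mathrm{start},\bar r)$ initializes the registers by simple bounds.
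- The clause $\|\,M(\mathrm{halt},\bar r)\to\Box$ forbids halting.

Such a set is satisfiable if and only if halt is unreachable for some value of the Skolem constants. Indeed, every model contains the reachable configurations, and these form a model if halt is not among them.

A program can copy registers and load the elements of $G_0$, which correspond to rational numerals. It can test $u\triangleleft v$ for $v\le L:=\max G$ by the constraints $v+w=L$ and $u+w\triangleleft L$. All comparisons between registers below are in this range.

**Lemma 13.** There is a nondeterministic subroutine on registers $p,q,u$ that, whenever it returns, has replaced $u$ by $u+q-p$. It has a returning run in each of the following cases:

1. $(p,q)=(a_n,a_{n+1})$ and $u\in[\delta_n,a_n]$;
2. $(p,q)=(a_{n+1},a_n)$ and $u\in[0,a_{n+1}]$.

*Proof.* Copy $p$ to a scratch register $p'$. Then perform any number of rounds, each of which chooses $g,g'\in G$ and applies $\rho_{g'}\rho_g$ to both $p'$ and $u$. A round is expressed by four constraints of the form $v+w=g$ or $v+w=g'$. Return only if $p'=q$. Every round adds the same amount to both registers, so a returned value is correct.

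The map $\rho_{a_{n+1}}\rho_{a_n}$ subtracts $\delta_n$ and has domain $[\delta_n,a_n]$. By Lemma 6(1), it is a restriction of a single word of even length over $G$. In case 1, both $p$ and $u$ lie in its domain, and following this word gives a returning run. Case 2 uses the inverse word. ∎

Runs that do not return are harmless, since only the reachability of halt matters. Given $a_n$ and $a_{n+1}$, we may therefore treat subtracting $\delta_n$ on $[\delta_n,a_n]$ and adding $\delta_n$ on $[0,a_{n+1}]$ as deterministic instructions. In particular, we obtain $\delta_n$ itself by adding it to $0$.

**Counters.** A *clock at time $n$* is a block of $k$ registers holding $G_n$ in increasing order. To advance it, compute $a_{n+1}-\delta_n$, overwrite $a_n$ with the result, and sort. Two clocks show the same time if and only if their largest entries agree.

We now use the offset encoding of [14]. Three clocks with times $i,j,z$ represent the counter values $i-z$ and $j-z$. To increment a counter, advance its clock. To decrement it, advance the other two clocks. To test it for zero, compare its clock with the third. This simulates any two-counter machine.

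**Reading a Skolem constant.** Add a fourth clock, whose time we call $n$, and two registers $u,h$. Initially $n=0$, $h=a_0$, and $u$ is the value of a Skolem constant $d$. If $u\ge a_0$, which is a simple bound, the program halts. Otherwise it can call the following routine.

- (I) While $\delta_n\ge h$, advance the clock.
- (II) If $u<\delta_n$, set $h:=\delta_n$ and return the bit 0. Otherwise subtract $\delta_n$ from both $u$ and $h$ and return the bit 1.

The routine maintains the invariant $0\le u<h\le a_n$, because the clock advances only when $h\le\delta_n<a_{n+1}$. The loop ends since $\delta_n\to0$. Both subtractions are within the range allowed by Lemma 13.

**Lemma 14.** As the initial value of $u$ ranges over $[0,a_0)$, repeated calls produce exactly the infinite bit sequences with infinitely many zeros.

*Proof.* After a finite bit string $\sigma$ has been returned, the values of $n$ and $h$ and the total amount $s$ subtracted from $u$ depend only on $\sigma$. By induction, the initial values that produce $\sigma$ form the nonempty interval $[s,s+h)$. The next call splits it into $[s,s+\delta_n)$ for the bit 0 and $[s+\delta_n,s+h)$ for the bit 1, where $0<\delta_n<h$.

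Along a sequence with infinitely many zeros, the right endpoint strictly decreases infinitely often. The supremum of the left endpoints therefore lies in all the intervals, and it produces the sequence.

Conversely, suppose that from some call on only ones are returned. Then $\eta:=h-u>0$ stays constant. The clock advances only when $\delta_n\ge h\ge\eta$, so it eventually stops. After that, the same $\delta_n>0$ is subtracted from $u$ forever, contradicting $u\ge0$. ∎

**Theorem 15.** Let $C$ be a finite set of rationals such that $G(C)$ does not terminate. Satisfiability for BSR($C$) is $\Pi^0_1$-hard without Skolem constants, and $\Sigma^1_1$-hard with a single occurrence of one Skolem constant. Both bounds hold for linear clauses with one predicate symbol, whose arity depends only on $C$, and without constraints $x\triangleleft y$.

*Proof.* The first bound follows from the simulation of two-counter machines.

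For the second, let $T\subseteq\mathbb N^*$ be a decidable tree. Take a counter machine that reads a bit sequence $1^{f(0)}0\,1^{f(1)}0\cdots$ and halts as soon as the part of $f$ read so far is not in $T$. Reading a bit only branches the finite control, so the reduction to two counters is unaffected. Simulate this machine, using the routine above for reading.

By Lemma 14, every value of $d$ that is not rejected at once defines a function $f:\mathbb N\to\mathbb N$, and every $f$ arises in this way. Hence the clause set is satisfiable if and only if $T$ has an infinite branch. The constant $d$ occurs only in a bound $x=d$ in the initial clause. ∎

This completes the proof of Theorem 1. Multiplicative constraints are presented in [14] as an analogue of quotient constraints $x\triangleleft c\cdot y$. On $(0,1]$ the two behave differently, as quotient constraints also realize an intermediate degree.

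**Proposition 16.** In Definition 2, replace multiplicative constraints by quotient constraints with $c$ in a fixed finite set $C$ of positive rationals. Satisfiability is $\Sigma^0_2$-complete if the multiplicative group generated by $C$ has rank one, and $\Sigma^1_1$-complete if its rank is at least two.

The proof is in the appendix. The first case covers $C=\{2\}$, the set used in [14].

## 6 Beyond Three Thresholds

For independent triples, Corollary 10 separates the two cases by a single plane. For independent quadruples the frontier has a fractal section.

For $i=1,2,3$, let $A_i$ be the linear map on $\mathbb R^3$ that replaces the $i$-th coordinate by the sum of all three. Put
$$\mathcal K:=\bigcap_{n}\ \bigcup_{i_1,\dots,i_n}A_{i_1}\cdots A_{i_n}[0,\infty)^3.$$
The points of $\mathcal K$ with coordinate sum 1 form the *Rauzy gasket*, a set homeomorphic to the Sierpiński triangle [2].

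Call $(g_1,g_2,g_3,g_4)$ *admissible* if its entries are distinct and positive, they form an independent set, $g_4$ is the largest, and all thresholds $2^{-g_i}$ are rational. Let $D$ be the set of admissible quadruples whose thresholds give a decidable fragment. By Lemma 8 and Theorem 1, every admissible quadruple with $g_4\le g_1+g_2+g_3$ gives a $\Sigma^1_1$-complete fragment. The next theorem says where this condition is sharp.

**Theorem 17.** For $p\in[0,\infty)^3$, the point $(p_1,p_2,p_3,p_1+p_2+p_3)$ lies in the closure of $D$ if and only if $p\in\mathcal K$.

The reason is that on this hyperplane a reduction step that loses no element undoes one of the maps $A_i$. The details are in the appendix.

## 7 Conclusion and Future Work

Over $(0,1]$, the NEXPTIME bound of [14] survives the addition of any two fixed rational thresholds. Three suitable thresholds already make satisfiability as hard as Lemma 12 permits. The reduction separates the two outcomes effectively for every finite set of rational thresholds.

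The dynamical ingredients have a long history. Written in terms of distances from $\max G$, Definition 4 is the fully subtractive algorithm. It has been used for Fine–Wilf theorems with several periods [3], for percolation on the circle [8], and for the connectedness of discrete hyperplanes [4]. The gasket arises in Levitt's study of partial rotations [9] and was named by Arnoux and Starosta [2]. The independence statement in Lemma 9 is a variant of the rational independence of letter frequencies in Arnoux–Rauzy words [5, 1]. We have included proofs to keep the paper self-contained. The contribution is the link between these dynamics and satisfiability, together with the exact complexities.

Our time bound treats $C$ as fixed, and we leave open the complexity when a terminating set $C$ is part of the input. We have also not classified intervals bounded away from zero, or determined the least predicate arity for which Theorem 15 holds.

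## Appendix

### Proof of Lemma 9

Suppose $W\subseteq G_n$ is a witness. By Lemmas 8 and 6(3), $W$ has an infinite orbit. By Lemma 6(1), that orbit lies within a $G$-orbit. By Lemma 6(2), $G$ does not terminate.

Conversely, suppose $G$ does not terminate. From some step on, $|G_n|$ is constant. We then regard the elements as tokens, and each step moves the top token from $a$ to $2b-a$. Choose $n_0$ so large that only tokens moved infinitely often are moved from step $n_0$ on. For $n\ge n_0$, let $W_n\subseteq G_n$ be the set of positions of these tokens.

The two highest tokens of $G_n$ are moved at steps $n$ and $n+1$, so both lie in $W_n$. Hence $W_{n+1}=W_n'$. We show that $W_{n_0}$ is a witness.

*Excess.* By Lemma 8, $\Phi(W_n)$ is constant. It is at least $\max G_{n+1}-\max G_n$, which tends to $0$ because the maxima decrease and are positive. So $\Phi(W_{n_0})\ge0$.

*Independence.* Suppose that the positions $x_t$ of the tokens satisfy $\sum\lambda_tx_t=0$ and $\sum\lambda_t=0$, with integers $\lambda_t$ that are not all zero. By $(*)$, such a relation persists through all later steps.

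Consider the list of coefficients of all tokens other than the top one. Let $S=-\lambda_{\mathrm{top}}$ be its sum and $\mu$ its maximum. The list is not identically zero, and
$$\sum_{t\ne\mathrm{top}}\lambda_t\,(x_{\mathrm{top}}-x_t)=0.$$
The differences are positive, so the list always has both a positive and a negative entry.

By $(*)$, a step removes the coefficient $\lambda_b$ of the second highest token from the list, inserts $S$, and changes the sum to $2S-\lambda_b$. Every entry is eventually removed, because every token eventually reaches the top.

Suppose that $S\ge\mu$ at some step. Then $S>0$, the new maximum is $S$, and the new sum is $2S-\lambda_b\ge S$. So the inequality persists, and all entries inserted from then on are positive. Eventually no negative entry is left, which is impossible.

Hence $S<\mu$ at every step, and every inserted entry is smaller than the current maximum. Since every entry is eventually removed, $\mu$ never increases and decreases infinitely often. But $\mu$ is a positive integer, a contradiction. ∎

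### Proof of Theorem 11

Let $G=G(C)$, let $K$ bound the sizes of its orbits, and let $N$ be a clause set of size $n$. Comparisons with numerals outside $(0,1]$ have fixed truth values and can be eliminated.

*Cells.* For a finite set $E\subseteq[0,\infty)$, let $B$ be the union of the orbits of $E\cup\{0\}$. Then $G\subseteq B$ and $|B|\le K(|E|+1)$.

The *point cells* are the points of $B$ and the midpoints between consecutive points of $B$. The remaining open intervals are the *open cells*. For $u$ in an open cell, let $h$ be its distance from $B$. Put $t(u):=h/\ell$ if the cell has finite length $\ell$, and $t(u):=h/(1+h)$ otherwise. On each open cell, $t$ is a monotone bijection onto $(0,1)$.

For $g\in G$, the set $B\cap[0,g]$ contains $0$ and $g$ and is invariant under $\rho_g$. So every cell lies inside or outside $[0,g]$. The reflection $\rho_g$ maps the cells inside onto cells and preserves $t$.

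Call two tuples *similar* if corresponding entries lie in the same cell, and the $t$-values of the entries in open cells are ordered in the same way, including equalities. Similar tuples agree on all constraints $u\triangleleft e$ with $e\in E\cup\{0\}$ and on all constraints $u\triangleleft v$.

They also agree on $u+v\triangleleft g$ for $g\in G$. The cell of $v$ determines whether $v>g$, and in that case $u+v>g$. Otherwise the constraint is equivalent to $u\triangleleft\rho_g(v)$. Here the cell of $\rho_g(v)$ is determined by that of $v$, and $t$ is preserved. Constraints with thresholds outside $(0,1)$ are determined by comparisons with $0$.

*Step (I).* First let $E$ consist of the values of the numerals in the simple bounds of $N$. Applying one increasing bijection of $(0,1)$ to the coordinate $t$ in all open cells gives a bijection of $[0,\infty)$ that maps every tuple to a similar one. It therefore carries models of $N$ to models of $N$.

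If there are $\kappa$ Skolem constants, we may thus assume that each lies in a point cell or has a $t$-value in $\{j/(\kappa+1)\mid1\le j\le\kappa\}$. Guess such values, add them to $E$, and form the cells anew. There are $O(n)$ cells, and similar assignments now agree on every constraint of $N$.

Every cell endpoint is a linear combination of a bounded number of logarithms of numerals, thresholds and the number 2. The coefficients are rationals whose numerators and denominators are polynomial in $n$. Two such numbers can be compared in polynomial time by clearing denominators and exponentiating. So the cells and the action of the reflections on them can be computed in polynomial time.

*Step (II).* Let $\mathcal A$ be a model with the guessed values. As the clauses are universal, we may restrict its free domain to the values of the free-sort constants, or to one element if there are none.

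For $Y\subseteq(0,1)$, let $X_Y$ consist of the point cells and all $u$ with $t(u)\in Y$. If $|Y|=n$, an element of $X_Y$ is named by its cell and, for an open cell, by the rank of its $t$-value in $Y$. Color $Y$ by the restriction of the predicates of $\mathcal A$ to $X_Y$ and the free domain, written in terms of these names. There are finitely many colors.

Ramsey's theorem, applied to an increasing sequence in $(0,1)$, gives an infinite subsequence $H$ whose $n$-element subsets all have the same color. Similar tuples from $X_H$ of length at most $n$ then satisfy the same predicates, for any fixed free-sort arguments. To see this, pad their sets of $t$-values to size $n$ with larger elements of $H$.

Every tuple is similar to one from $X_H$. Define $\mathcal B$ from $\mathcal A$ by evaluating each predicate on such a similar tuple. Given an assignment to the variables of a clause, choose a similar assignment with base-sort values in $X_H$ and the same free-sort values. Every constraint and every free atom has the same truth value in $\mathcal B$ under the first assignment as in $\mathcal A$ under the second. Hence $\mathcal B$ is a model of $N$ whose predicates respect similarity.

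*Step (III).* A similarity class of tuples of length at most $n$ is specified by a cell and a rank for each entry, so there are $n^{O(n)}$ classes. The free domain has at most $n$ elements. We can therefore guess $\mathcal B$ and check each clause, for every class and every free-sort assignment, in time $n^{O(n)}$. ∎

### Proof of Lemma 12

We may assume that $N$ has a free-sort constant. Fix values of $\bar d$. Instantiate base-sort variables by elements of $(0,1]$ and free-sort variables by free-sort constants. Keep the free parts of the instances whose constraints are true.

These ground clauses are satisfiable together with the equality axioms if and only if $N$ has a model with the given values. By propositional compactness, this fails if and only if a finite subset is unsatisfiable.

Now enumerate all finite sets of instances in which base-sort variables are replaced by symbols $z_1,z_2,\dots$ and free-sort variables by free-sort constants. For the $j$-th set, decide whether its free parts are unsatisfiable when the $z_i$ are read as distinct elements. If they are satisfiable, let $\psi_j$ be false. Otherwise let $\psi_j$ state that some values of the $z_i$ in $(0,1]$ satisfy all constraints in the set.

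Identifying some of the $z_i$ preserves unsatisfiability, so these formulas have the required property. Effective quantifier elimination for the real field makes them quantifier-free. ∎

### Proof of Proposition 16

In logarithmic coordinates, quotient constraints read $u-v\triangleleft\pm g$ with $g=|\log_2c|$ and $c\in C$.

*Rank at least two.* Two of these numbers, say $0<\alpha<\beta$, have an irrational ratio. Then $G=\{\alpha,\beta,\alpha+\beta\}$ is a witness. The programs of Section 5 for this $G$ need multiplicative constraints only for comparisons and for the rounds in Lemma 13.

A comparison $u\triangleleft v$ is expressed by $w-u=\alpha$ and $w-v\triangleleft\alpha$. A round translates two registers by the same amount from $\{0,\pm\alpha,\pm\beta,\pm(\beta-\alpha)\}$. Quotient constraints can perform this translation whenever the results are nonnegative, by doing additions before subtractions. So Lemma 13 still holds, and $\Sigma^1_1$-hardness follows as in Theorem 15. The upper bound is given by Lemma 12.

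*Rank one.* All the numbers $g$ are integer multiples of some $\theta>0$ with $2^\theta$ rational. Take an increasing bijection $\varphi$ of $[0,\theta)$ that fixes the residues modulo $\theta$ of the numerals' values, and extend it by $\varphi(u+\theta)=\varphi(u)+\theta$. It preserves all constraints.

Logarithms of rationals are dense, and the fixed residues are among them. So $\varphi$ can be chosen to move all Skolem constants to logarithms of rationals. Satisfiability therefore has the form $\exists\bar d\in\mathbb Q^\kappa\,\forall j\,\neg\psi_j(\bar d)$, which is $\Sigma^0_2$.

For hardness, choose $g>0$ among the available numbers and store a counter value $i$ as $ig$. A program subtracts $g$ from the value of a Skolem constant until the result is below $g$, and counts the subtractions. Every natural number occurs as this count. The program then runs a given counter machine on the count. Its clause set is satisfiable if and only if the machine fails to halt on some input. ∎

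### Proof of Theorem 17

Write $\hat p:=(p_1,p_2,p_3,p_1+p_2+p_3)$. Let $Z$ be the set of $p\in[0,\infty)^3$ with $\hat p$ in the closure of $D$. It is closed and invariant under permutations of coordinates. By Theorem 1, $D$ consists of the admissible quadruples that terminate.

Admissible quadruples are dense among the positive quadruples whose last entry is largest. Indeed, the numbers $2^i3^j$ with $i,j\in\mathbb Z$ are dense in $(0,\infty)$, and we can use thresholds that are $5$, $7$, $11$ and $13$ times such numbers.

*$Z\subseteq\mathcal K$.* Let $p\notin\mathcal K$. As long as some coordinate $p_i$ is at least the sum of the other two, apply $A_i^{-1}$, which subtracts that sum from it. Since $p\notin\mathcal K$, this stops after some number $m$ of steps, at a triple satisfying the strict triangle inequalities. That triple is positive, and hence so are all earlier ones.

At each of these steps, the largest entry of $\hat p$ is the sum $s$ and the second largest is $p_i$, both strictly. Moreover, $2p_i-s>0$. Replacing $s$ by $2p_i-s$ gives the quadruple belonging to $A_i^{-1}p$, up to the order of its entries.

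All these inequalities are strict. Every admissible quadruple close enough to the initial $\hat p$ therefore makes the corresponding $m$ reduction steps, and by independence no two of its elements merge. Its three smallest elements then form a witness. By Lemma 9 it is not in $D$, so $p\notin Z$.

*$\mathcal K\subseteq Z$.* We first show that $Z$ is closed under each $A_i$. Given $g\in D$, simultaneously replace $g_i$ by $g_4$ and $g_4$ by $2g_4-g_i$. The new quadruple reduces to $g$ in one step. It is admissible by Lemma 8, and so it lies in $D$. This linear map sends $\hat p$ to $\widehat{A_ip}$, and the claim follows by continuity.

Next, every admissible quadruple with $g_1+g_2<g_3$ and $2g_3<g_4$ is in $D$. Its first reduction step removes $g_4$, and the remaining triple terminates by Corollary 10. For $e>0$, the point $(0,e,e,2e)$ is a limit of such quadruples. Thus $(0,e,e)\in Z$.

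By Euclid's algorithm, every $(0,q,r)$ with $q,r>0$ and $q/r$ rational is obtained from some $(0,e,e)$ by applying $A_2$ and $A_3$. By closedness and symmetry, $Z$ contains the boundary of $[0,\infty)^3$. It therefore contains the boundary of every cone $A[0,\infty)^3$ with $A=A_{i_1}\cdots A_{i_n}$.

Finally, let $p\in\mathcal K$ have coordinate sum $s>0$, the origin being already covered. For every $n$, the point $p$ lies in such a cone. Since $\det A=1$, the cone meets the plane of coordinate sum $s$ in a triangle of area
$$\frac{\sqrt3\,s^2}{2\,\nu_1\nu_2\nu_3},$$
where $\nu_1,\nu_2,\nu_3$ are the column sums of $A$.

Each further factor $A_i$ adds one column to the other two. So the $\nu_j$ are positive integers with sum at least $3+2n$, and the areas tend to zero. The distance from $p$ to the boundary of the triangle then tends to zero as well. These boundaries lie in the closed set $Z$, and hence $p\in Z$. ∎
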